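# Multi-response Regression for Block-missing Data without Overlap: Thresholds for Generic Designs

Claude

*Autonomous unpublished manuscript*

*Abstract:* Covariance-based methods for block-missing regression need every two modalities to be observed together on many subjects. We study when this overlap can be dropped in a Gaussian model with $q$ responses, at most $s$ predictors per response, and an error precision matrix whose graph has degree at most $d$. The supports are unknown. Suppose that the responses have disjoint sets of exactly $s$ predictors, and that the error graph is $d$-regular and not complete. If $q>s+d/2+1$, then for almost every predictor covariance the coefficient and precision matrices are identified with no overlap, and are root-$n$ estimable in fixed dimension. If $q<s+d/2+1$ and every response draws on each of the same three modalities, then the local minimax error is, almost everywhere, at least of order $(1+m)^{-1/2}$, where $m$ counts the overlapping subjects. The threshold does not depend on the number $p$ of predictors. For arbitrary supports, a coefficient matrix of rank at least $2(s+d+1)$ is identified for almost every predictor covariance. Finally, if that covariance has a random factor component, both matrices are well conditioned, $d$ is bounded and $n\gtrsim q\gtrsim s\log p$, then linear programming attains the complete-data rate with no overlap.

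*Key words and phrases:* Generic identifiability; Inverse covariance matrix estimation; Lower bound; Missing data; Moment estimation

## 1. Introduction

Multi-modal studies often record a common panel of outcomes for all subjects, while the expensive predictors are measured on different cohorts. Multi-response regression is a natural model for such data. With complete observations, its sparse coefficient matrix and sparse error precision matrix can be estimated jointly (Rothman et al., 2010). With block-missing observations, the main difficulty is the covariance between modalities, which is seen directly only on subjects who have more than one of them.

For a single response, Yu et al. (2020) estimated each covariance from the available pairs, and Xue and Qu (2021) combined several block-wise imputations. Wang, Li and Liu (2024), abbreviated WLL below, extended the first approach to correlated responses. Their Multi-DISCOM method needs no complete subject, but it does need the smallest pairwise sample size $n_{XX}$ of the predictors to grow. Risebrow and Berrett (2026) obtained minimax rates for a single response, which show that dependence on the overlap is unavoidable in the worst case.

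When some pairs are never observed, existing remedies restrict the matrix to be completed. Examples are a sparse inverse (Vinci et al., 2019) and low rank (Chang et al., 2022). The model of WLL places neither structure on the predictors. A different idea comes from instrumental variables, where sparsity reduces the number of instruments needed (Pfister and Peters, 2022). If the errors are uncorrelated, each response is an instrument for the others. However, a sparse precision matrix with a connected graph typically has a dense inverse, and then no response is a valid instrument.

In this paper, we show that the two sparsity assumptions of WLL can replace the overlap, and we count the responses needed. For disjoint supports, spread over three modalities, and a regular error graph that is not complete, the threshold for generic identification is $s+d/2+1$. Below it, additional single-modality data cannot remove the dependence on the overlap. Above it, $n_{XX}=0$ is enough. With an unrestricted error covariance, $2s+1$ responses identify the coefficients up to one positive factor. We also treat arbitrary supports, losing a factor of at most four in the number of responses, and give a high-dimensional example in which the complete-data rate is attained.

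The threshold is the one suggested by counting parameters, as with the Ledermann bound in factor analysis (Bekker and ten Berge, 1997). The work lies in proving global uniqueness over all competing supports. We use dimension counting in the manner of Balan et al. (2006). The symmetry of the predictor covariance makes some of the equations redundant, and our main lemmas control this loss.

Section 2 describes the model and two estimators. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Supplementary Materials.

## 2. Methodology

### 2.1 Problem setup and notations

The subjects are independent copies of
$$
Y=B^\top X+\epsilon,\qquad X\sim N_p(0,\Sigma),\qquad \epsilon\sim N_q(0,C^{-1}),\tag{2.1}
$$
where $X$ and $\epsilon$ are independent, and $\Sigma$ and $C$ are positive definite. The predictors form $K$ modalities. For each subject we observe $Y$ and a nonrandom subset of the modalities. Each modality is observed on at least $n$ subjects, so $n$ plays the role of $n_{XY}$ in WLL. Let $m$ be the number of subjects with two or more modalities. We allow $m=0$.

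Let $\Theta$ be the set of pairs $(B,C)$ such that each column $b_l$ of $B$ has at most $s\ge1$ nonzero entries, and each row of $C$ has at most $d$ nonzero off-diagonal entries. Let $\Theta_L$ be the compact subset on which the $q$ singular values of $B$ and the eigenvalues of $C$ lie in $[1/L,L]$. Write
$$
\omega=(B,C,\Sigma),\qquad \Psi=C^{-1},\qquad \Gamma=\operatorname{cov}(X,Y)=\Sigma B,\qquad V=\operatorname{var}(Y).
$$

Two parameters are *equivalent* if they have the same $\Gamma$, the same $V$ and the same within-modality blocks of $\Sigma$. This means that data without overlap cannot distinguish them. We call $\omega$ *identified* if every equivalent $\omega'$ with $(B',C')\in\Theta$ has $(B',C')=(B,C)$. The competitor may have different supports and any positive definite $\Sigma'$.

A *pattern* $\pi$ consists of sets $S_1,\dots,S_q$ of at most $s$ predictors each, and a graph $\mathcal G$ of maximum degree at most $d$ on the responses. Let $\Omega_\pi$ be the set of $\omega$ for which $b_l$ vanishes outside $S_l$, and $C$ vanishes outside the diagonal and the edges of $\mathcal G$. It is an open convex subset of a Euclidean space. Let $s_B$ and $s_C$ be the numbers of entries of $B$ and $C$ that $\pi$ allows to be nonzero. "Almost every" refers to Lebesgue measure, $\operatorname{col}$ denotes column space, and $\|\cdot\|$ is the Euclidean or spectral norm.

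### 2.2 Proposed moment method

Model (2.1) implies
$$
\Gamma^\top B+C^{-1}=V.\tag{2.2}
$$
These $q^2$ equations involve $\Sigma$ only through $\Gamma$ and $V$, which can be estimated without overlap. With the available-case moment estimators $\hat\Gamma$ and $\hat V$, define
$$
(\hat B,\hat C)\in\arg\min_{(B',C')\in\Theta_L}\|\hat\Gamma^\top B'+C'^{-1}-\hat V\|_F.\tag{2.3}
$$

#### 2.2.1 Toy example

Let $Y_1=aX_1+bX_2+\epsilon_1$, where $X_1$ and $X_2$ are never observed together. If the errors are uncorrelated, then
$$
\operatorname{cov}(Y_l,Y_1)=a\operatorname{cov}(Y_l,X_1)+b\operatorname{cov}(Y_l,X_2),\qquad l\ne1.
$$
Two further responses typically determine $(a,b)$, and one more rules out the other pairs of predictors. This gives $q=s+2$.

With correlated errors, each equation gains an unknown term $\Psi_{l1}$, and the responses cannot be treated separately. Jointly, (2.2) has up to $q(s+d/2+1)$ unknowns for each choice of supports. Comparing this number with $q^2$ suggests the threshold proved below.

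### 2.3 Computational algorithm

Problem (2.3) is not convex, but (2.2) is linear in $(C,BC)$. Put $M=[V,\,-\Gamma^\top]$, and let $x_l$ stack $Ce_l$ on $BCe_l$. Then $Mx_l=e_l$, and $x_l$ has at most $(s+1)(d+1)$ nonzero entries. The following algorithm combines the constrained $\ell_1$ programs of Candès and Tao (2007) and Cai et al. (2011) with split-sample instruments (Angrist and Krueger, 1995).

**Algorithm 1.**

1. Split the subjects of each missingness pattern as evenly as possible into two halves. Compute the available-case estimates $\hat M_1$ and $\hat M_2$ of $M$.
2. For each $l$, let $\hat x_l$ minimize $\|x\|_1$ subject to $\|\hat M_1^\top(\hat M_2x-e_l)\|_\infty\le\lambda$.
3. Let $\tilde C$ be the first $q$ rows of $(\hat x_1,\dots,\hat x_q)$, and $\hat W$ the last $p$ rows.
4. Return the Frobenius projection $\hat C$ of $\tilde C$ onto the symmetric matrices with spectrum in $[1/L,L]$, and $\hat B=\hat W\hat C^{-1}$.

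## 3. Theoretical study

We first give the lower bound, and then show that it is sharp. The dimensions are arbitrary but fixed in Theorems 3.1–3.4, and may diverge in Theorem 3.5. We use two conditions on a pattern.

**(A1)** The sets $S_l$ are disjoint and have exactly $s$ elements, and $\mathcal G$ is $d$-regular.

**(A2)** The modalities can be divided into three groups such that, for some $B$ allowed by the pattern, each of the three corresponding row blocks has rank $q$.

If (A2) holds for one such $B$, it holds for almost all of them. Under (A1), it says that every $S_l$ meets every group. Independent uniformly chosen supports are disjoint with probability at least $1-q^2s^2/(2p)$.

**Theorem 3.1.** *Suppose that $\pi$ satisfies (A2) and $s_B+(s_C+q)/2>q^2$. Then almost every $\omega\in\Omega_\pi$ is not identified and has the following property. For every neighborhood $U$ of $\omega$ in $\Omega_\pi$, there is $c>0$, independent of all sample sizes, such that*
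$$
\inf_{\tilde B}\ \sup_{\omega'\in U}P_{\omega'}\Big(\|\tilde B-B'\|_F\ge \frac{c}{\sqrt{1+m}}\Big)\ge\frac13.\tag{3.1}
$$

The infimum is over all estimators, including those that know the supports. When $n_{XX}\asymp m$, the available-case plug-in estimator attains this order.

For complete responses, the bound on $\hat B$ displayed after Theorem 3.4 of WLL involves $n_{XY}$ but not $n_{XX}$. In the setting of Theorem 3.1, such a bound cannot hold locally uniformly unless a condition ties the overlap to $n_{XY}$. We have not checked whether their supplementary conditions do so.

**Theorem 3.2.** *Suppose that $\pi$ satisfies (A1) and $d\le q-2$.*

*(i) Let $q>s+d/2+1$. For every $(B,C)$ with exactly the supports in $\pi$, and almost every $\Sigma$, the parameter $\omega$ is identified. If also $(B,C)\in\Theta_L$, there are a neighborhood $U$ of $\omega$ and $A<\infty$ such that the estimator (2.3) satisfies*
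$$
E_{\omega'}\big(\|\hat B-B'\|_F^2+\|\hat C-C'\|_F^2\big)\le A/n\tag{3.2}
$$
*for all $\omega'\in U$ with $(B',C')\in\Theta_L$, and all $m\ge0$.*

*(ii) Let $q<s+d/2+1$, and assume (A2). Then almost every $\omega\in\Omega_\pi$ is not identified and satisfies (3.1).*

*(iii) Let $q=s+d/2+1$, and assume (A2), $s\ge4$ and $p>sq$. Then identification fails on a nonempty open subset of $\Omega_\pi$.*

In case (i), all pairs in $\Theta$ close to $(B,C)$ have the same signs as $(B,C)$. Hence (2.3) is also sign consistent for both matrices.

The words "almost every" cannot be removed. Take $d=0$, $\Sigma=I$ and $C=I$, under (A1) and (A2). Then $V-\Gamma^\top(\alpha B)$ is diagonal. By Lemma S3 below, $\alpha B$ belongs to an equivalent parameter for all $\alpha$ near one, however large $q$ is. Thus it is the correlation among the predictors that makes identification possible.

The remaining case $d=q-1$ leaves the errors unrestricted, and it behaves differently.

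**Theorem 3.3.** *Let $d=q-1$, let the columns of $B$ have disjoint supports of size exactly $s$, and let $C$ be any positive definite matrix.*

*(i) If $q\ge2s+1$, then for almost every $\Sigma$, every equivalent parameter with $(B',C')\in\Theta$ has $B'=\alpha B$ for some $\alpha>0$.*

*(ii) Suppose that the supports satisfy (A2), and let $\Sigma$ be arbitrary. Then every $\alpha$ near one occurs. If $q\le2s$, there are also equivalent parameters with $(B',C')\in\Theta$ and $B'$ not proportional to $B$.*

Next, we allow the responses to share predictors, and we let $s$ and $d$ be upper bounds only.

**Theorem 3.4.** *Let $(B,C)\in\Theta$. Suppose that $\operatorname{rank}B\ge2(s+d+1)$, or that $d=0$ and $\operatorname{rank}B\ge s+2$. Then $\omega$ is identified for almost every $\Sigma$. If also $(B,C)\in\Theta_L$, then for almost every $\Sigma$, (3.2) holds at $\omega'=\omega$.*

Consider any pattern satisfying (A2), with $|S_l|=s$ for all $l$ and a $d$-regular graph. Theorems 3.1 and 3.4 determine the required number of responses within a factor of four, with no dependence on $p$.

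The constant in (3.2) depends on $\omega$, and hence on the dimensions. Our last result gives a class of designs for which it is under control.

**Theorem 3.5.** *Let $p\ge2$, $(B,C)\in\Theta_L$ and $t=(s+1)(d+1)$. Let*
$$
\Sigma=\Sigma_0+\tau FF^\top/q,
$$
*where $\Sigma_0$ is any positive definite matrix with $\|\Sigma_0\|\le L$, $\tau\in[1/L,L]$, and $F$ is an unobserved $p\times q$ matrix of independent standard normal entries. There are constants $A_0,A_1,A_2$, depending only on $L$ and $K$, with the following property. If $q\ge A_0t\log p$, $n\ge A_0q$ and $\lambda=A_1\sqrt{\log p/n}$, then with probability at least $1-1/p$ over $F$ and the data, Algorithm 1 satisfies*
$$
\|\hat B-B\|_F+\|\hat C-C\|_F\le A_2\sqrt{qt\log p/n}.
$$

For bounded $d$ and $s_B\asymp qs$, this is the rate $\sqrt{s_B\log(pq)/n}$ that WLL obtain for complete data. Here it holds with $n_{XX}=0$, and $p$ may be exponential in $q/t$. The matrix $\Sigma_0$ is arbitrary, so $\Sigma$ need not follow a factor model. The largest eigenvalue of $\Sigma$ is of order $p/q$, and is bounded when $p\asymp q$.

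## 4. Conclusion

For generic designs, enough responses can take the place of subjects observed on several modalities. Under (A1) and (A2), with a graph that is not complete, each predictor per response costs one response, and each unit of degree in the error graph costs half a response.

For $d>0$, we have proved the exact threshold only for disjoint supports. The lower bounds need at least three modalities. The positive results need a coefficient matrix of sufficiently high rank, so they do not cover the rank-one matrix in the simulations of WLL.

## Supplementary Materials

Subtracting two copies of (2.2) shows that $(B',C')$ solves it if and only if
$$
B^\top\Sigma(B'-B)=\Psi-\Psi'=\Psi'(C'-C)\Psi,\qquad \Psi'=C'^{-1}.\tag{S.1}
$$
Every equivalent parameter gives a solution, and it has $\operatorname{rank}B'=\operatorname{rank}\Gamma=\operatorname{rank}B$. The linearization of (S.1), with $\dot C$ symmetric, is
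$$
B^\top\Sigma\dot B=\Psi\dot C\Psi.\tag{S.2}
$$

### S1. Dimension counting

All sets whose dimensions we count are semialgebraic. We use the following facts (Bochnak et al., 1998, Chapters 2 and 9). Such a set is a finite union of smooth manifolds, and its dimension is the largest of theirs. Semialgebraic maps do not increase dimension. If all fibers of such a map have dimension at most $a$, then the dimension of its domain exceeds that of its image by at most $a$.

These facts give a *counting principle*. Suppose that each member of a family $\mathcal F$ is compatible only with matrices $\Sigma$ in an affine subspace of codimension greater than $\dim\mathcal F$. Then almost every $\Sigma$ is compatible with no member. Indeed, the set of compatible pairs has dimension less than $p(p+1)/2$, and so does its projection. Finite choices, such as supports and ranks, may be fixed in advance.

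**Lemma S1.** *Let $\operatorname{rank}B=R$. Let $\mathcal F$ be a family of pairs $(D,E)$ with $\operatorname{rank}D=r\ge1$ and $\dim(\operatorname{col}D\cap\operatorname{col}B)\le u$. If $\dim\mathcal F<rR-\binom u2$, then for almost every $\Sigma$ no member satisfies $B^\top\Sigma D=E$. If $\mathcal F$ is closed under positive scaling, equality may be allowed in the dimension condition.*

*Proof.* Take a basis of the intersection, and extend it to bases of $\operatorname{col}B$ and of $\operatorname{col}D$. The vectors obtained are linearly independent. The $rR$ values of a symmetric form on pairs from the two bases are therefore free, apart from symmetry within the intersection. So $\Sigma\mapsto B^\top\Sigma D$ has rank at least $rR-\binom u2$, and the counting principle applies. In the scaled case, imposing $\|D\|_F=1$ removes one dimension. ∎

**Lemma S2.** *Fix a symmetric $C_0$. Consider the matrices $Z=C'-C_0$, where $C'$ is symmetric and its graph has maximum degree at most $d$.*

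*(a) Those that annihilate a given subspace of codimension $r$ form a set of dimension at most $r(1+d/2)$.*

*(b) Those of rank $r$ form a set of dimension at most $r(1+d)$.*

*Proof.* Fix the graph of $C'$. For (a), choose a basis matrix $Q$ of the orthogonal complement of the subspace, whose rows in some set $I$ form the identity. Then $Z=QZ_{II}Q^\top$. The free entries of $Z_{II}$ are its $r$ diagonal entries and at most $rd/2$ edges. For (b), $Z$ has an invertible principal block $Z_{II}$ of order $r$, and $Z=Z_{\cdot I}Z_{II}^{-1}Z_{I\cdot}$. Each of these $r$ columns has at most $d+1$ free entries. ∎

### S2. Proof of Theorem 3.1

We first show that nearby solutions of (2.2) come from equivalent parameters.

**Lemma S3.** *Let the three row blocks $B_1,B_2,B_3$ of $B$ have rank $q$.*

*(a) If $D\in\mathbb R^{p\times q}$ and $B^\top D$ is symmetric, there is a symmetric $H$ with $HB=D$ whose three diagonal blocks are zero. One can take $\|H\|_F\le A\|D\|_F$, with $A$ locally bounded in $B$.*

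*(b) Every solution $(B',C')$ of (2.2) with $C'\succ0$ and $B'$ close enough to $B$ extends to a parameter equivalent to $\omega$. The required closeness is locally uniform in $\omega$.*

*Proof.* A matrix $P$ is orthogonal to all such products $HB$ exactly when $P_aB_b^\top+B_aP_b^\top=0$ for $a\ne b$. The rank assumption gives $P_a=B_aN_a$, with $N_a+N_b^\top=0$ for $a\ne b$. Since there are three groups, all $N_a$ equal one skew-symmetric matrix $N$. Conversely, every $P=BN$ with $N$ skew-symmetric is orthogonal to the products.

The range of $H\mapsto HB$ is therefore $\{D:B^\top D\text{ is symmetric}\}$. Its dimension is locally constant in $B$, so the pseudoinverse is locally bounded. This proves (a).

For (b), apply (a) to $B'$ and $D=\Gamma-\Sigma B'=\Sigma(B-B')$. The matrix $B'^\top D$ is symmetric by (2.2). For $B'$ close to $B$, the matrix $\Sigma'=\Sigma+H$ is positive definite. It has the same diagonal blocks as $\Sigma$, and it satisfies $\Sigma'B'=\Gamma$ and $B'^\top\Sigma'B'+\Psi'=V$. ∎

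Consider the rational map $\Lambda(\omega)=(\Sigma_{11},\Sigma_{22},\Sigma_{33},\Gamma,V)$ on $\Omega_\pi$, where the blocks refer to the three groups. At almost every $\omega$, its derivative has maximal rank and the three blocks of $B$ have rank $q$. Fix such an $\omega$.

System (S.2) has $q^2$ equations and $s_B+(s_C+q)/2$ unknowns. It therefore has a nonzero solution, and necessarily $\dot B\ne0$. Since $B^\top\Sigma\dot B$ is symmetric, Lemma S3(a) gives $H$ with $HB=-\Sigma\dot B$. In the direction $(\dot B,\dot C,H)$, the diagonal blocks of $\Sigma$ are constant, $\dot\Gamma=0$, and $\dot V=\Gamma^\top\dot B-\Psi\dot C\Psi=0$.

By the constant rank theorem, there is a smooth curve $\omega(z)$ through $\omega$, with this tangent, on which $\Lambda$ is constant. Hence $\omega$ is not identified.

A subject with at most one modality has the same law all along the curve. Each other subject contributes $O(z^2)$ to the Kullback–Leibler divergence, since this is true of a complete observation. Take $z=c_0(1+m)^{-1/2}$ with $c_0$ small. Then $\omega(z)\in U$ and $\|B(z)-B\|_F\ge z\|\dot B\|_F/2$. By Pinsker's inequality, the laws of the data under $\omega$ and $\omega(z)$ are within $1/3$ in total variation. Any test between them has maximal error probability at least $1/3$, which gives (3.1). ∎

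### S3. Lemmas for disjoint supports

In Lemmas S4 and S5, the columns of $B$ have disjoint supports $S_l$ of size exactly $s$. A *competitor* is a $p\times q$ matrix of rank $q$ with at most $s$ nonzero entries per column.

**Lemma S4.** *The competitors $B'$ with*
$$
\operatorname{rank}(B'-B)=r,\qquad \dim\{\operatorname{col}(B'-B)\cap\operatorname{col}B\}=u
$$
*form a set of dimension at most $\min\{rs,\ (r-u)s+r\}$.*

*Proof. Step 1: $r$ columns determine $B'$.* Let $N=\ker(B'-B)$, and let $J$ be the union of the supports of its vectors. Fix $J$ and the supports $S'_l$ of the columns of $B'$. Choose $x\in N$ with support $J$.

The vector $B'x=Bx$ has exactly $s|J|$ nonzero entries. Hence the sets $S'_l$, $l\in J$, have size $s$ and partition $\bigcup_{l\in J}S_l$. Form a directed multigraph on $J$, with one edge $l\to l'$ for each $j\in S'_l\cap S_{l'}$. All in-degrees and out-degrees equal $s$, so each connected component is strongly connected.

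A vector $y$ supported in $J$ belongs to $N$ exactly when
$$
b'_{jl}y_l=b_{jl'}y_{l'}\quad\text{on every edge}.\tag{S.3}
$$
All coefficients here are nonzero. On each component the solutions are thus the multiples of the restriction of $x$. It follows that there are $q-r$ components.

Choose a root in each component, and rescale $x$ to equal one at the roots. Let $I$ be the set of the $r$ indices in $\{1,\dots,q\}$ that are not roots. Every vertex has a directed path to its root, and until it arrives the path uses only columns in $I$. So $B'_{\cdot I}$ determines $x$ through (S.3), and then $x$ determines the root columns. The map $B'\mapsto B'_{\cdot I}$ is therefore injective, which gives the bound $rs$.

*Step 2: the cost of meeting $\operatorname{col}B$.* Let $u\ge1$ and put $P=B'_{\cdot I}$. No nonzero vector of $N$ vanishes at all roots, so the columns of $B'-B$ in $I$ span its column space. Thus $[B,P]$ has rank $q+r-u$. As $P$ has rank $r$, the space $\operatorname{col}P\cap\operatorname{col}B$ has dimension $u$.

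We can therefore find $w$ and $y$ with $Pw=By$, where $y$ has $u'\ge u$ nonzero entries. Let $O$ be the support of $By$, so that $|O|=u's$.

Consider a smooth stratum of the set of these matrices $P$. The rank of $[B,P]$ is constant on it, so the relation $Pw=By$ extends smoothly along any curve. Differentiating shows that every tangent vector $\dot P$ satisfies $\dot Pw\in\operatorname{col}[B,P]$. The restriction of this column space to the rows $O$ has dimension at most $u'+r-u$.

On the other hand, each $j\in O$ lies in some $S'_l$ with $l\in I$ and $w_l\ne0$. So $\dot P\mapsto(\dot Pw)_O$ maps the matrices with the given supports onto $\mathbb R^O$. Among those matrices, the tangent space has codimension at least
$$
u's-(u'+r-u)\ge us-r.
$$
Its dimension is thus at most $rs-us+r$. ∎

**Lemma S5.** *If $q\ge2s+1$, then for almost every $\Sigma$, every competitor $B'$ with $B^\top\Sigma B'$ symmetric is a multiple of $B$.*

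*Proof.* Fix a competitor for which symmetry holds at some positive definite $\Sigma_1$. Let $B^+=(B^\top B)^{-1}B^\top$ and $T=B^+B'$. For real $\alpha$, put $N_\alpha=\ker(B'-\alpha B)$ and $\mu_\alpha=\dim N_\alpha$. These spaces lie in distinct eigenspaces of $T$, so $\sum_\alpha\mu_\alpha\le q$.

Symmetry means that $\operatorname{tr}(Z^\top B^\top\Sigma B')=0$ for all skew-symmetric $Z$. The equation indexed by $Z$ holds identically in $\Sigma$ exactly when $B'ZB^\top=BZB'^\top$. In that case, multiplying by $B^+$ and its transpose gives
$$
TZ=ZT^\top,\qquad B'Z=BTZ.
$$
So $\operatorname{col}Z$ is invariant under $T$, and $B'=BT$ on it. On this space $T$ is self-adjoint for the inner product given by $B^\top\Sigma_1B$. It therefore has a real eigenbasis $y_i$, with $y_i\in N_{\alpha_i}$.

Write $Z=\sum_{i,i'}z_{ii'}y_iy_{i'}^\top$. The relation $TZ=ZT^\top$ gives $z_{ii'}=0$ unless $\alpha_i=\alpha_{i'}$. Thus $Z$ is a sum of skew-symmetric matrices, each with column space in a single $N_\alpha$. Symmetry consequently imposes at least
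$$
\binom q2-\sum_\alpha\binom{\mu_\alpha}2\tag{S.4}
$$
independent linear conditions on $\Sigma$.

Let $\mu=\max_\alpha\mu_\alpha$. If $\mu=0$, then (S.4) is at least $qs$, while the competitors of unit norm have dimension at most $qs-1$.

If $1\le\mu<q$, then (S.4) is at least $\binom q2-q(\mu-1)/2=q(q-\mu)/2$, which exceeds $(q-\mu)s$. A maximizing $\alpha$ is nonzero because $B'$ has rank $q$, so we may rescale $B'$ to make it one. By Lemma S4, the rescaled competitors have dimension at most $(q-\mu)s$.

The counting principle excludes both cases, and $\mu=q$ remains. ∎

**Lemma S6.** *Suppose that $\pi$ satisfies (A1), $d\le q-2$ and $q\ge s+d/2+1$. Let $(B,C)$ be allowed by $\pi$, with no zero column in $B$. Then for almost every $\Sigma$, (S.2) has no nonzero solution with supports allowed by $\pi$.*

*Proof.* Put $h=q-1-d/2$, so that $h\ge\max(s,q/2)$. A nonzero solution has $r\ge1$ nonzero columns in $\dot B$. Suppose that $u$ of them are proportional to the corresponding columns of $B$. By disjointness, $\dot B$ has rank $r$, and its column space meets $\operatorname{col}B$ in dimension $u$.

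By (S.2), $\dot C$ annihilates $\Psi\ker\dot B$. By Lemma S2(a), the pairs with these properties form a cone of dimension at most $(r-u)s+u+r(1+d/2)$. Subtracting this from $rq-\binom u2$ leaves
$$
(r-u)(h-s)+u\{h-(u+1)/2\}.
$$
This is nonnegative for $u<q$, and Lemma S1 excludes these cases.

If $u=q$, then $\dot B=BD$ with $D$ diagonal and invertible. Put $G=B^\top\Sigma B$. For almost every $\Sigma$, neither $G$ nor $CGC$ has a zero entry. Symmetry of $GD$ then forces $D$ to be scalar, so $\dot C$ is a nonzero multiple of $CGC$. This contradicts $d\le q-2$. ∎

### S4. Proof of Theorem 3.2

*Uniqueness in (i).* We show that, for almost every $\Sigma$, the only solution of (S.1) in $\Theta$ with $\operatorname{rank}B'=q$ is $(B,C)$. Note that $q\ge3$, and that $B'=B$ implies $C'=C$. The map $\Sigma\mapsto G=B^\top\Sigma B$ is a linear surjection between spaces of symmetric matrices, so null sets of $G$ have null preimages.

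First, let $B'=\alpha B$ with $\alpha\ne1$. Then $G=(\Psi-\Psi')/(\alpha-1)$ lies in a fixed set of dimension at most
$$
1+q(1+d/2)\le1+q^2/2<q(q+1)/2.
$$
So multiples of $B$ are excluded. If $d=q-2$, the hypothesis reads $q\ge2s+1$, and Lemma S5 finishes the proof.

Now let $d\le q-3$, and put $h=q-1-d/2$. Since $2h$ is an integer, we have
$$
h\ge s+\tfrac12,\qquad h\ge\tfrac{q+1}2.
$$
Fix $r\ge1$ and $u$ as in Lemma S4. By (S.1), $C'-C$ annihilates $\Psi\ker(B'-B)$. By Lemmas S2(a) and S4, the pairs $(B',C')$ with this property have dimension at most
$$
\min\{rs,(r-u)s+r\}+r(1+d/2).
$$
Lemma S1 excludes them provided that
$$
\min\{rs,(r-u)s+r\}+\binom u2<rh.
$$
For $u\le1$, this follows from $s<h$. For $2\le u<q$, we use $r\le q$ to get
$$
\begin{aligned}
rh-(r-u)s-r-\binom u2
&=(r-u)(h-s-1)+u\Big(h-\frac{u+1}2\Big)\\
&\ge-\frac{q-u}2+\frac{u(q-u)}2>0.
\end{aligned}
$$

Finally, if $u=q$, then $B'=BT$ with $T$ invertible. Disjointness and sparsity force each column of $T$ to have one nonzero entry, and (S.1) makes $GT$ symmetric. Apply Lemma S5 with $I_q$, $G$ and $1$ in place of $B$, $\Sigma$ and $s$. It shows that $T$ is scalar for almost every $G$, and multiples of $B$ are already excluded.

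*The rate in (i).* Fix $\Sigma$ for which uniqueness and Lemma S6 both hold. We claim that there are $\kappa>0$ and a neighborhood $U$ such that
$$
\|\Gamma'^\top B''+C''^{-1}-V'\|_F\ge\kappa\,\|(B''-B',\,C''-C')\|_F\tag{S.5}
$$
whenever $\omega'\in U$ and both pairs lie in $\Theta_L$.

Otherwise, there are sequences with $\omega'\to\omega$ along which the left side, divided by the norm on the right, tends to zero. By compactness and uniqueness, $(B'',C'')\to(B,C)$. By (A1), both pairs eventually have exactly the supports in $\pi$. A subsequence of the normalized differences then converges to a nonzero solution of (S.2), contradicting Lemma S6.

By the definition (2.3), the left side of (S.5) at $(\hat B,\hat C)$ is at most $2L\|\hat\Gamma-\Gamma'\|_F+2\|\hat V-V'\|_F$. Its mean square is $O(1/n)$, uniformly on a bounded $U$. This proves (3.2).

*Part (ii).* Under (A1), $s_B+(s_C+q)/2=q(s+d/2+1)$, so Theorem 3.1 applies.

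*Part (iii).* Since $s\ge4$, we can remove some $j$ from $S_1$ so that the remainder still meets all three groups. Since $p>sq$, there is an unused predictor $j'$. Let $\pi'$ be $\pi$ with $j$ replaced by $j'$. Choose $B_0$ to be nonzero exactly on the entries common to the two patterns, and choose any allowed $C_0$.

The pairs allowed by $\pi'$ have $q^2$ free entries. By Lemma S6, we can choose a predictor covariance, giving a parameter $\omega_0$, such that $(B',C')\mapsto\Gamma_0^\top B'+C'^{-1}$ has an invertible derivative at $(B_0,C_0)$ on this space.

By the implicit function theorem, for each $\omega\in\Omega_\pi$ near $\omega_0$, (2.2) has a solution $(B',C')$ allowed by $\pi'$, which tends to $(B_0,C_0)$ as $\omega\to\omega_0$. Lemma S3(b) extends it to an equivalent parameter. Since $b'_{j1}=0$, identification fails on the open part of this neighborhood where $b_{j1}\ne0$. ∎

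### S5. Proof of Theorem 3.3

Part (i) follows from (S.1) and Lemma S5. The factor is positive because $\Gamma^\top B'=B'^\top\Sigma'B'$ and $\Gamma^\top B$ are both positive definite.

For (ii), consider the linear space of matrices $D$ that vanish outside the support of $B$ and make $\Gamma^\top D$ symmetric. For such $D$ and small $z$, the pair $B'=B+zD$, $C'=(\Psi-z\Gamma^\top D)^{-1}$ solves (2.2). By Lemma S3(b), it extends to an equivalent parameter.

The space contains $B$, which gives all $\alpha$ near one. If $q\le2s$, its dimension is at least $qs-\binom q2\ge s$. Since (A2) implies $s\ge3$, it also contains matrices that are not multiples of $B$. ∎

### S6. Proof of Theorem 3.4

Let $R=\operatorname{rank}B$. We treat (S.1) and (S.2) together, writing each as $B^\top\Sigma D=E$. In (S.2), we allow any $\dot B$ with at most $s$ nonzero entries per column, and any $\dot C$ of degree at most $d$. In both cases, each column of $D$ ranges over a set of dimension at most $s$.

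Suppose that $R\ge2(s+d+1)$, and let $r=\operatorname{rank}E\le R$. If $r=0$, then a nonzero column $\delta$ of $D$ would satisfy $B^\top\Sigma\delta=0$. Lemma S1 excludes this, because $s<R$.

If $r\ge1$, choose a set $I$ of $r$ independent columns of $E$. Then $D_{\cdot I}$ has rank $r$. The matrix $C'-C$, or $\dot C$, also has rank $r$. By Lemma S2(b), the pairs $(D_{\cdot I},E_{\cdot I})$ have dimension at most
$$
r(s+d+1)\le\frac{rR}2<rR-\binom r2.
$$
Lemma S1, with $u=r$, excludes them.

If instead $d=0$ and $R\ge s+2$, then $E$ is diagonal. The $l$th column $\delta$ of $D$ satisfies $B_{-l}^\top\Sigma\delta=0$, where $B_{-l}$ omits column $l$ and has rank greater than $s$. Lemma S1 gives $\delta=0$.

Thus both equations have only the trivial solution for almost every $\Sigma$, and $\omega$ is identified. For the rate, repeat the proof of (S.5) with $\omega'=\omega$. Pairs converging to $(B,C)$ eventually have supports containing those of $(B,C)$. Their differences from $(B,C)$ therefore obey the sparsity bounds just used for (S.2). ∎

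### S7. Proof of Theorem 3.5

Constants below depend only on $L$ and $K$. Note that $p\ge q$.

*Step 1: the matrix $M$.* Fix $x=(y,\theta)\in\mathbb R^q\times\mathbb R^p$, and put $v=By-\theta$. Then
$$
Mx=\Psi y+B^\top\Sigma v.
$$
If $v\ne0$, let $\bar v=v/\|v\|$ and $g=F^\top\bar v\sim N_q(0,I)$. We have $FF^\top\bar v=\|g\|^2\bar v+\|g\|\xi$, where $\xi\sim N_p(0,I-\bar v\bar v^\top)$ is independent of $g$. The covariance of $B^\top\xi$ has all eigenvalues at most $L^2$, and all but one at least $L^{-2}$.

Given $g$, the vector $Mx$ is a fixed vector plus $\tau\|v\|\|g\|B^\top\xi/q$. Shifting a centered Gaussian vector cannot increase the probability that it lies in a centered ball (Anderson, 1955). Chi-squared tail bounds therefore give, with probability at least $1-Ae^{-cq}$,
$$
\|Mx\|\ge c\|v\|,\qquad \|B^\top\Sigma v\|\le A\|v\|.
$$
Both inequalities are trivial if $v=0$. Since $\Psi y=Mx-B^\top\Sigma v$ and $\theta=By-v$, they imply $c_1\|x\|\le\|Mx\|\le c_2\|x\|$.

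Let $T$ be a large constant multiple of $t$. As in Baraniuk et al. (2008), take a $c_1/(4c_2)$-net of the unit sphere on each support of size $T$. These nets have at most $\exp(AT\log p)$ points in total. For $A_0$ large, a union bound gives, with probability at least $1-Ae^{-cq}$,
$$
(c_1/2)\|x\|\le\|Mx\|\le2c_2\|x\|\quad\text{for all $T$-sparse }x.
$$
The same net argument, applied to $F^\top\theta$, gives $\theta^\top\Sigma\theta\le A\|\theta\|^2$ for all $T$-sparse $\theta$. The standard norm bound for a $q\times q$ Gaussian matrix gives $\|F^\top B\|\le3L\sqrt q$, and hence $\|V\|\le A$. Both events have probability at least $1-Ae^{-cq}$. We condition on an $F$ with all these properties.

Let $\mathcal H=\{\delta:\|\delta\|_1\le2\sqrt t\|\delta\|\}$. Split $\delta\in\mathcal H$ into blocks $\delta_0,\delta_1,\dots$ of $T$ coordinates, in decreasing order of magnitude. Then
$$
\sum_{i\ge1}\|\delta_i\|\le\|\delta\|_1/\sqrt T\le2\sqrt{t/T}\,\|\delta\|.\tag{S.6}
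$$
For $T/t$ large, it follows that $(c_1/4)\|\delta\|\le\|M\delta\|\le4c_2\|\delta\|$ on $\mathcal H$.

*Step 2: sampling error.* For $A_0$ large, each half of the sample observes each modality at least $n/3$ times. Take a unit $a\in\mathbb R^q$ and a unit $T$-sparse $x$. Then $a^\top(\hat M_i-M)x$ is a sum of $K+1$ centered averages of products of Gaussian variables with bounded variances. Bernstein's inequality, applied to each average, gives
$$
P\{|a^\top(\hat M_i-M)x|>z\}\le A\exp\{-cn\min(z,z^2)\}.\tag{S.7}
$$
Take nets in $a$ and $x$, and use (S.6). With probability at least $1-Ae^{-q}$, for $i=1,2$,
$$
\|(\hat M_i-M)\delta\|\le A\sqrt{q/n}\,\|\delta\|\quad\text{on }\mathcal H.
$$
Since $n\ge A_0q$, the columns of $\hat M_1$ then have bounded norms, and
$$
\delta^\top\hat M_1^\top\hat M_2\delta\ge c\|\delta\|^2\quad\text{on }\mathcal H.\tag{S.8}
$$

Now condition on the first half of the sample. Apply (S.7) to the second half, taking for $a$ and $x$ the normalized columns of $\hat M_1$ and the normalized vectors $x_l$. The $x_l$ have bounded norms, and there are at most $2p^2$ pairs. For $A_1$ large, and then $A_0$ large, every $x_l$ is feasible in Algorithm 1 except with probability $1/(2p)$. The other exceptional events have total probability at most $1/(2p)$.

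*Step 3: estimation error.* Feasibility and $\ell_1$ minimality imply that $\delta=\hat x_l-x_l$ lies in $\mathcal H$ and satisfies $\|\hat M_1^\top\hat M_2\delta\|_\infty\le2\lambda$. By (S.8),
$$
c\|\delta\|^2\le2\lambda\|\delta\|_1\le4\lambda\sqrt t\,\|\delta\|.
$$
Summing over $l$ gives $\|\tilde C-C\|_F+\|\hat W-BC\|_F\le A\lambda\sqrt{qt}$. Projection onto a convex set containing $C$ does not increase the first error. The theorem follows from
$$
\hat B-B=\{\hat W-BC+B(C-\hat C)\}\hat C^{-1}.\qquad∎
$$
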